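\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Sharp Minimax Error of Learning Populations of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ coins with unknown biases $p_1,\ldots,p_n$ is tossed $t$ times, and the histogram of the biases is to be estimated in earth mover's distance. The optimal error has been known only up to constant factors, and only for part of the range of $(n,t)$. We show that whenever $t\to\infty$ and $t=o(n^2)$ it equals $(\frac{\pi}{4}+o(1))/K$, where $K$ is the largest $k\le t$ with $n\binom{2t}{t+k}\ge 4^t$. This is $\frac{\pi}{4t}$ when $n\ge4^t$, and $\frac{\pi}{4}(t\ln(n/\sqrt t))^{-1/2}$ when $t\gg\ln n$. The optimal estimator has a closed form and a finite-sample guarantee. If the biases are drawn from a population distribution and that distribution is the target, then as $n,t\to\infty$ at any relative speed, the optimal error is asymptotic to a quarter of the perimeter of the ellipse with semi-axes $\frac{\pi}{4K}$ and $\frac1{\sqrt{2\pi n}}$. In both settings we also determine the order of the error for every $n$ and $t$.
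\end{abstract}

\section{Introduction}

A dataset can say little about any one of its subjects and still say a great deal about how the subjects vary. Suppose that a million students each answer ten questions, and that student $i$ answers each question correctly with probability $p_i$. No single $p_i$ can be estimated well. Tian, Kong and Valiant~\cite{TKV} showed that the \emph{histogram} of the $p_i$'s can nevertheless be recovered much more accurately than the raw scores suggest. Given $t$ trials for each of $n$ subjects, their main theorem bounds the earth mover's (1-Wasserstein) error, with probability $1-\delta$, by
\begin{equation}\label{eq:tkv}
\frac{\pi}{t}+3^t\,t\sqrt{\frac{3\ln(2t/\delta)}{n}},
\end{equation}
whereas the raw scores give error of order $1/\sqrt t$. Later work~\cite{VKVK,MMRS} found the optimal order of the error, for i.i.d.\ $p_i$'s, when $t\le n^{1/4-\epsilon}$. Here we remove the restriction on $t$ and determine the leading constant. The following example shows where the constant comes from.

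\begin{example}\label{ex:comb}
Write each bias as $p=(1-\cos\theta)/2$, and let $\theta$ be uniform on the ``comb'' of $t+1$ angles $u+\frac{2\pi l}{t+1}$, $0\le l\le t$. The probability of any outcome of $t$ tosses is a trigonometric polynomial in $\theta$ of degree at most $t$, so its average over the comb does not depend on the phase $u$. Thus the data say nothing about $u$. Near $p=\frac12$ the teeth of the comb are about $\pi/t$ apart. If $u$ is random, a guess placed there misses the nearest tooth by a quarter of this spacing on average, that is, by about $\frac{\pi}{4t}$.
\end{example}

When $n$ is finite, some coarser combs are also invisible. The relevant quantities are
\[
\lambda_k=\frac{\binom{2t}{t+k}}{\binom{2t}{t}},\qquad
K=K(n,t)=\max\Big\{k\le t:\ n\tbinom{2t}{t+k}\ge4^t\ \text{ or }\ k\le\lceil\sqrt t\,\rceil\Big\}.
\]
The second alternative matters only when $n=O(\sqrt t)$. Throughout, $P$ is the distribution with mass $\frac1n$ at each $p_i$, and $\|\cdot\|_W$ is the earth mover's distance, which equals the $L_1$ distance between CDFs.

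\begin{theorem}\label{thm:main}
Let $p_1,\ldots,p_n\in[0,1]$ be arbitrary, and let $X_i\sim\mathrm{Binomial}(t,p_i)$ be independent. For every $m\in\{0,\ldots,t\}$, Algorithm 1 with $m$ moments returns a distribution $Q$ on $[0,1]$ such that, with probability at least $1-\delta$,
\[
\|P-Q\|_W\le\frac{\pi}{4(m+1)}+\sqrt{\frac{m\ln(2/\delta)}{2(t+1)\,n\lambda_m}}+\frac{\ln(2/\delta)}{n\lambda_m}.
\]
There is a choice $m=m(n,t)$ for which, as $n/\sqrt t\to\infty$, both this bound (with $\delta$ fixed) and $\E\|P-Q\|_W$ are at most $(\frac\pi4+o(1))/K$.
\end{theorem}

The case $m=t$ implies the bound $\frac{\pi}{4(t+1)}+2^{t+1}\sqrt{\ln(2/\delta)/n}$, which already improves both terms of~\eqref{eq:tkv}. With $m$ chosen as in the theorem, the guarantee is asymptotically optimal. Let $R(n,t)=\inf_Q\sup_{p_1,\ldots,p_n}\E\|P-Q\|_W$, where the infimum is over all estimators.

\begin{proposition}\label{prop:lower}
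If $t\to\infty$ and $n/\sqrt t\to\infty$, then $R(n,t)\ge(\frac\pi4-o(1))/K$.
\end{proposition}

\begin{corollary}\label{cor:rates}
If $t\to\infty$ and $n/\sqrt t\to\infty$, then $R(n,t)\sim\frac{\pi}{4K}$. In particular,
\[
R(n,t)\sim
\begin{cases}
\dfrac{\pi}{4t}&\text{if }\liminf\frac{\ln n}{t}\ge\ln4,\\[2ex]
\dfrac{\pi}{4\kappa t}&\text{if }\frac{\ln n}{t}\to(1+\kappa)\ln(1+\kappa)+(1-\kappa)\ln(1-\kappa),\quad 0<\kappa<1,\\[2ex]
\dfrac{\pi}{4\sqrt{t\ln(n/\sqrt t)}}&\text{if }\frac{\ln n}{t}\to0.
\end{cases}
\]
Moreover, for all $n,t\ge1$, up to absolute constant factors,
\[
R(n,t)\asymp\frac1K\asymp\frac1t+\frac{1}{\sqrt{t\ln(e+n/\sqrt t)}}.
\]
\end{corollary}

Thus, as $t$ grows, an error of $o(1/\sqrt t)$ is attainable exactly when $t=o(n^2)$.

Both bounds are governed by the numbers $\lambda_k$. For the upper bound, we show that the unbiased estimate of the $k$th Chebyshev moment from a single coin has variance at most $k^2/((t+1)\lambda_k)$, whatever the bias. We then pass from moments to a CDF by a linear formula, which pays for polynomial approximation once where the usual analysis of moment matching pays twice. For the lower bound, we superimpose many localized copies of Example~\ref{ex:comb} with independent phases. A phase affects only the moments of order $k>K$, and these enter the $\chi^2$ divergence with weight $\lambda_k$.

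\medskip

We also treat the setting in which the $p_i$'s are drawn independently from an unknown distribution $P_{pop}$ on $[0,1]$, and the risk is $R_{pop}(n,t)=\inf_Q\sup_{P_{pop}}\E\|P_{pop}-Q\|_W$. Sampling the coins is now a second source of error. It is worst when the mass lies at $0$ and $1$, while the first source is worst when the mass lies near $\frac12$. The trade-off has an exact solution.

\begin{theorem}\label{thm:pop}
Let $a=\frac{\pi}{4K}$ and $b=\frac1{\sqrt{2\pi n}}$. As $\min(n,t)\to\infty$,
\[
R_{pop}(n,t)\sim\int_0^{\pi/2}\sqrt{a^2\cos^2\phi+b^2\sin^2\phi}\;d\phi .
\]
Moreover, $R_{pop}(n,t)\asymp\frac1t+\frac1{\sqrt{t\ln(2n)}}+\frac1{\sqrt n}$ for all $n,t\ge1$.
\end{theorem}

We do not determine the leading constants for bounded $t$ or $n$, or that of $R$ for $n=O(\sqrt t)$.

\subsection{Related Work}

Besides~\eqref{eq:tkv}, Tian, Kong and Valiant~\cite{TKV} proved that $R_{pop}>\frac1{4t}$, leaving a gap of a factor $4\pi$ for large $n$. Vinayak, Kong, Valiant and Kakade~\cite{VKVK} showed that the maximum likelihood estimate of $P_{pop}$ has error $O(1/t)$ for $t=O(\log n)$, and error $O(1/\sqrt{t\log n})$ from there up to $t=n^{2/9-\epsilon}$. In the latter range they gave the lower bound $1/(3e^4\sqrt{t\log n})$. Musco, Musco, Rosenblatt and Singh~\cite{MMRS} extended the upper bound to $t\le n^{1/4-\epsilon}$. Both papers discuss larger ranges conditionally, and~\cite{VKVK} suggests that local moment matching~\cite{HJW} should attain the same order for $t\ll n$. To our knowledge, no sharp constant was known for growing $t\ll n/\log n$. Our estimator is different, and we make no claim about maximum likelihood.

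Several recent papers find the order of the minimax risk, for all sample sizes or all numbers of trials, for other targets. These include the value of a smooth mixing density~\cite{LK}, the mean of a fixed piecewise polynomial of $p$~\cite{ZA,LHLC}, and Wasserstein barycenters~\cite{BHP}. The result of~\cite{LHLC} for the functional $\E|p-\frac12|$ implies the lower half of the order estimate in Theorem~\ref{thm:pop}.

Many of our tools are borrowed. The diagonalization of binomial sampling by Jacobi and Hahn polynomials is classical (see~\cite{DKS}), and Lee and Kennedy~\cite{LK} use its Legendre case for both upper and lower bounds. Mixing in a background law to control a $\chi^2$ divergence appears in~\cite{LK,ZA,LHLC}. Reconstruction from a damped Chebyshev series is the kernel polynomial method, analyzed in Wasserstein distance in~\cite{BKM}. Measuring moment errors in an $\ell_2$ norm with weights $1/k^2$ is taken from~\cite{MMRS}. Our damping factors are Favard's, which already occur in the analysis of~\cite{TKV}, and the position-dependent form of the approximation error goes back to Nikolskii~\cite{Nik}. Repairing a non-monotone estimate by rearrangement follows~\cite{CFG}. What we add is the variance bound of Lemma~\ref{lem:moments}, the lower bound construction, and the resulting sharp asymptotics.

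\subsection{Organization of paper}

Section~\ref{sec:mom} gives the moment estimates, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:close} the deterministic error bound behind Theorem~\ref{thm:main}. Section~\ref{sec:ext} derives the ellipse of Theorem~\ref{thm:pop}. The remaining proofs are in the appendices.

\section{Learning the population with optimal error}

We identify a bias $p=(1-\cos\theta)/2$ with its angle $\theta\in[0,\pi]$, and write $G_P$ for the CDF of the angle under a distribution $P$. Then
\begin{equation}\label{eq:W}
\|P-Q\|_W=\int_0^\pi|G_P(\phi)-G_Q(\phi)|\,\frac{\sin\phi}{2}\,d\phi .
\end{equation}
The $k$th Chebyshev moment of $P$ is $\alpha_k=\int\cos k\theta\,dP$. Here $\cos k\theta=T_k(1-2p)$, where $T_k$ is the Chebyshev polynomial of the first kind.

\subsection{Moment estimation}\label{sec:mom}

Define functions $q_0,\ldots,q_t$ on $\{0,\ldots,t\}$ by $q_0(j)=1$, $q_1(j)=1-2j/t$, and
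\begin{equation}\label{eq:rec}
(t-k)\,q_{k+1}(j)=2(t-2j)\,q_k(j)-(t+k)\,q_{k-1}(j),\qquad1\le k<t.
\end{equation}
These are Hahn polynomials. Our estimate of $\alpha_k$ is $\beta_k=\frac1n\sum_iq_k(X_i)$.

\begin{lemma}\label{lem:moments}
Let $1\le k\le t$ and $X\sim\mathrm{Binomial}(t,p)$, where $p$ has angle $\theta$. Then
\[
\E\,q_k(X)=\cos k\theta,\qquad \Var q_k(X)\le\frac{k^2}{(t+1)\lambda_k},\qquad \max_j|q_k(j)|\le\frac1{\lambda_k}.
\]
\end{lemma}

For comparison, $\ln(1/\lambda_k)\sim k^2/t$ when $k=o(t)$, and the bound used in~\cite{VKVK,MMRS} is $|q_k|\le(t+1)e^{k^2/t}$. The prefactor $t+1$ is one of the things that limit the range of $t$ in those papers.

\subsection{From moment estimates to a distribution}\label{sec:alg}

Let $\rho_k=\frac{k\pi}{2(m+1)}\cot\frac{k\pi}{2(m+1)}\in[0,1]$ for $1\le k\le m$.

\begin{center}
\begin{minipage}{0.88\textwidth}
\hrulefill\\
\textbf{Algorithm 1: Damped Series and Rearrangement}\\
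\textbf{Input:} Counts $X_1,\ldots,X_n$, and integers $t$ and $m\le t$.\\
\textbf{Output:} A distribution $Q$ on $[0,1]$.
\begin{enumerate}
\item Compute $\beta_k=\frac1n\sum_iq_k(X_i)$ for $k=1,\ldots,m$.
\item For $p\in[0,1]$ with angle $\phi$, set
$\displaystyle \hat F(p)=\frac\phi\pi+\frac2\pi\sum_{k=1}^m\rho_k\beta_k\frac{\sin k\phi}{k}$.
\item Let $x(v)$ be the length of $\{p\in[0,1]:\hat F(p)<v\}$. Return the law of $x(V)$, where $V$ is uniform on $(0,1)$.
\end{enumerate}
\hrulefill
\end{minipage}
\end{center}

\subsubsection{Practical considerations}

No optimization problem has to be solved. By~\eqref{eq:rec}, the first step takes $O(n+tm)$ arithmetic operations. On a uniform grid, the last step amounts to sorting the values of $\hat F$ and clipping them to $[0,1]$. Using a grid adds to the error bound at most the $L_1$ distance between $\hat F$ and its step approximation. Since the bound of Theorem~\ref{thm:main} does not involve the $p_i$'s, one can choose $m$ by minimizing it.

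\subsection{Accurate moments give an accurate distribution}\label{sec:close}

The next theorem does not require the $\beta_k$'s to be the moments of any distribution.

\begin{theorem}\label{thm:error}
Let $P$ be any distribution on $[0,1]$, with Chebyshev moments $\alpha_k$. Let $Q$ be obtained from arbitrary real numbers $\beta_1,\ldots,\beta_m$ by steps 2 and 3 of Algorithm 1. Then, for an absolute constant $C$,
\[
\|P-Q\|_W\le\frac{\pi}{4(m+1)}\min\Big\{1,\ \int\sin\theta\,dP+\frac{C}{\sqrt{m+1}}\Big\}+\frac12\Big(\sum_{k=1}^m\frac{(\alpha_k-\beta_k)^2}{k^2}\Big)^{1/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:error}. With exact moments, $\hat F$ is the CDF of $P$ with each jump replaced by an optimal $L_1$ approximation of degree $m$ in the angle, and this gives the first term. Parseval's identity gives the second. Rearrangement can only decrease the $L_1$ distance to a CDF. Inserting Lemma~\ref{lem:moments} yields Theorem~\ref{thm:main}, since the factor $k^2$ in the variance cancels the weight $1/k^2$.

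\subsection{Extension: estimating the population distribution}\label{sec:ext}

For a given $P_{pop}$, the first term of Theorem~\ref{thm:error} and the error from sampling the coins add up, to leading order, to $\Phi_{a,b}(P_{pop})$, where
\[
\Phi_{a,b}(\nu)=a\int\sin\theta\,d\nu+b\int_0^\pi\sqrt{G_\nu(1-G_\nu)}\,\sin\phi\,d\phi .
\]
Appendix~\ref{app:pop} shows that the minimax risk is asymptotic to the maximum of this functional, which we now compute.

\begin{lemma}\label{lem:ellipse}
For $a,b\ge0$, not both zero, $\max_\nu\Phi_{a,b}(\nu)=\int_0^{\pi/2}\sqrt{a^2\cos^2\phi+b^2\sin^2\phi}\,d\phi\ge\max(a,b)$.
\end{lemma}

\begin{proof}
Write $G=G_\nu$. Integration by parts gives $\int\sin\theta\,d\nu=\int_0^\pi(\frac12-G)\cos\phi\,d\phi$. The vector $(\frac12-G,\sqrt{G(1-G)})$ has length $\frac12$. By Cauchy--Schwarz at each $\phi$, we get $\Phi_{a,b}(\nu)\le\frac12\int_0^\pi S(\phi)\,d\phi$, where $S(\phi)=\sqrt{a^2\cos^2\phi+b^2\sin^2\phi}$. Equality holds for $G=\frac12-\frac{a\cos\phi}{2S(\phi)}$. This function is nondecreasing with values in $[0,1]$, so it agrees almost everywhere with a CDF. The last inequality follows from $S\ge a|\cos\phi|$ and $S\ge b\sin\phi$.
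\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:moments}, the moment estimates}\label{app:mom}

Write $x^{\underline r}=x(x-1)\cdots(x-r+1)$ and $(x)_r=x(x+1)\cdots(x+r-1)$, so that $\lambda_k=t^{\underline k}/(t+1)_k$.

\paragraph{Unbiasedness and orthogonality.}
This part is classical. For now, let $q_k$ denote the unique function on $\{0,\ldots,t\}$ with $\E q_k(X)=T_k(1-2p)$ for all $p$; we will show that it satisfies~\eqref{eq:rec}. Since $\E X^{\underline r}=t^{\underline r}p^r$, it is a polynomial of degree $k$, with leading coefficient $(-4)^k/(2t^{\underline k})$ when $k\ge1$. Also $q_k(0)=1$ and $q_k(t-j)=(-1)^kq_k(j)$.

Let $\theta$ be uniform on $[0,\pi]$, so that $p\sim\mathrm{Beta}(\frac12,\frac12)$, and let $\omega$ be the resulting law of $X$. Since $\E[p^r\mid X=j]=(j+\frac12)_r/(t+1)_r$, the function $v_k(j)=\E[\cos k\theta\mid X=j]$ is a polynomial of degree $k$, and its leading coefficient is $\lambda_k$ times that of $q_k$. Furthermore,
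\[
\sum_j\omega(j)v_k(j)q_l(j)=\E[\cos k\theta\cos l\theta],
\]
which is $0$ for $k\ne l$ and $\frac12$ for $k=l\ge1$. So the $v_k$ are orthogonal polynomials for $\omega$. As $q_k$ is orthogonal to every $v_l$ with $l\neq k$, we get $v_k=\lambda_kq_k$. Hence $1$ and the functions $\sqrt{2\lambda_k}\,q_k$, $1\le k\le t$, form an orthonormal basis of $L_2(\omega)$. For distributions $\nu,\nu'$ on $\{0,\ldots,t\}$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_j\frac{(\nu(j)-\nu'(j))^2}{\omega(j)}=2\sum_{k=1}^t\lambda_k\,(\E_\nu q_k-\E_{\nu'}q_k)^2 .
\end{equation}

Put $y=1-2j/t$. By symmetry, the three-term recurrence of these orthogonal polynomials has the form $yq_k=A_kq_{k+1}+B_kq_{k-1}$ for $1\le k<t$. Comparing leading coefficients gives $A_k=\frac{t-k}{2t}$, and setting $j=0$ gives $A_k+B_k=1$. This is~\eqref{eq:rec}.

\paragraph{The uniform bound.}
If $|y|=1$ then $|q_k|=1$, so assume $|y|<1$. The recurrence can be written as $(t-k)(q_{k+1}-yq_k)=(t+k)(yq_k-q_{k-1})$. Let $H_k=q_k^2-2yq_kq_{k-1}+q_{k-1}^2$. Then $H_1=1-y^2$, and
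\[
H_k=(yq_k-q_{k-1})^2+(1-y^2)q_k^2,\qquad H_{k+1}=(q_{k+1}-yq_k)^2+(1-y^2)q_k^2 .
\]
Thus $H_{k+1}\le(\frac{t+k}{t-k})^2H_k$, and
\[
|q_k|\le\sqrt{H_k/H_1}\le\prod_{i=1}^{k-1}\frac{t+i}{t-i}=\frac{t}{(t+k)\lambda_k}\le\frac1{\lambda_k}.
\]

\paragraph{The variance.}
We may assume $0<p<1$. View $q_k(X)$ as a function of the tosses $Y_1,\ldots,Y_t$, and expand it in the orthonormal basis $\prod_{i\in S}\frac{Y_i-p}{\sqrt{p(1-p)}}$, $S\subseteq\{1,\ldots,t\}$. The coefficient of $S$ depends only on $r=|S|$; call it $d_r$. Taking expectations under another bias $p'$ gives
\[
T_k(1-2p')=\sum_r\binom tr d_r\Big(\frac{p'-p}{\sqrt{p(1-p)}}\Big)^r,
\]
so Taylor's formula identifies $d_r$. Put $c_r=\sqrt{k^2-r^2}$ and
\[
u_r(\theta)=\frac{\sin^r\theta\;T_k^{(r)}(\cos\theta)}{c_0\cdots c_{r-1}}\quad(0\le r\le k),\qquad u_{k+1}=0.
\]
In particular $u_0=\cos k\theta$ and $u_1=\sin k\theta$. Since $4p(1-p)=\sin^2\theta$, we obtain
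\begin{equation}\label{eq:var}
\Var q_k(X)=\sum_{r\ge1}\binom tr d_r^2=\sum_{r=1}^k\frac{c_0^2\cdots c_{r-1}^2}{r!\;t^{\underline r}}\,u_r(\theta)^2 .
\end{equation}

We claim that $u_r^2\le r$ for $1\le r\le k$. The proof is an energy argument of Sonin type. Differentiating Chebyshev's equation $r$ times gives $(1-x^2)T_k^{(r+2)}-(2r+1)xT_k^{(r+1)}+c_r^2T_k^{(r)}=0$. Hence, for $0\le r\le k$,
\begin{equation}\label{eq:ladder}
u_r'=r\cot\theta\,u_r-c_ru_{r+1},\qquad u_{r+1}'=-r\cot\theta\,u_{r+1}+c_ru_r .
\end{equation}
It follows that $(u_r^2+u_{r+1}^2)'=2r\cot\theta\,(u_r^2-u_{r+1}^2)$. Therefore
\[
\Sigma:=\sum_{r=1}^kr(u_r^2+u_{r+1}^2)=\sum_{r=1}^k(2r-1)u_r^2
\]
satisfies $\Sigma'=2\cot\theta\,\Sigma$. So $\Sigma/\sin^2\theta$ is constant, and letting $\theta\to0$ shows that the constant is $k^2$. In particular,
\begin{equation}\label{eq:add}
u_r^2/\sin^2\theta\le k^2/(2r-1).
\end{equation}

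Equations~\eqref{eq:ladder} also give $u_r''+\big(k^2-\frac{r(r-1)}{\sin^2\theta}\big)u_r=0$. The energy
\[
\mathcal H=(u_r')^2+\Big(k^2-\frac{r(r-1)}{\sin^2\theta}\Big)u_r^2
\]
therefore has derivative $2r(r-1)u_r^2\cos\theta/\sin^3\theta$, and is largest at $\theta=\pi/2$. Let $z_r=c_{r-1}|u_r(\frac\pi2)|$ for $1\le r\le k+1$. At $\pi/2$, \eqref{eq:ladder} gives $|u_r'|=z_{r+1}=c_{r-1}|u_{r-1}|$. Thus $z_1,z_2\le k$ and $z_{r+1}\le z_{r-1}$ for $r\ge2$, so every $z_r$ is at most $k$. By the parity of $T_k$, one of $z_r,z_{r+1}$ is zero. Since $k^2-r(r-1)\le c_{r-1}^2$, we get $\mathcal H\le z_{r+1}^2+z_r^2\le k^2$ on $(0,\pi)$. Together with~\eqref{eq:add}, this proves the claim:
\[
u_r^2\le1+\frac{r(r-1)}{k^2}\cdot\frac{u_r^2}{\sin^2\theta}\le1+\frac{r(r-1)}{2r-1}\le r.
\]

Finally, insert the claim in~\eqref{eq:var} and apply the Chu--Vandermonde identity:
\[
\Var q_k(X)\le\frac{k^2}{t}\sum_{s=0}^{k-1}\frac{(1-k)_s(1+k)_s}{s!\,(1-t)_s}
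=\frac{k^2}{t}\cdot\frac{(-t-k)_{k-1}}{(1-t)_{k-1}}=\frac{k^2}{(t+1)\lambda_k}.
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:error}, the Wasserstein distance bound}\label{app:error}

We use the $L_1$ identity that underlies the Favard--Akhiezer--Krein theorem.

\begin{fact}[{\cite[Chapter 7]{DL}}]\label{fact:favard}
The function $e(u)=\sum_{k\ge1}\frac{\sin ku}{k}-\sum_{k=1}^m\rho_k\frac{\sin ku}{k}$ satisfies $\int_{-\pi}^\pi|e(u)|\,du=\frac{\pi^2}{2(m+1)}$.
\end{fact}

Let $F$ be the CDF of $P$ on $[0,1]$. Step 3 applied to $F$ returns $P$. Coupling $P$ and $Q$ through the same $V$ gives
\[
\|P-Q\|_W\le\int_0^1\!\!\int_0^1\big|\mathbf 1\{\hat F(p)<v\}-\mathbf 1\{F(p)<v\}\big|\,dp\,dv\le\int_0^1|\hat F-F|\,dp .
\]
Let $\bar F$ be the function of step 2 with $\alpha_k$ in place of $\beta_k$. Since $dp=\frac12\sin\phi\,d\phi$, Cauchy--Schwarz and Parseval give
\[
\int_0^1|\hat F-\bar F|\,dp\le\sqrt{\frac\pi8}\cdot\frac2\pi\cdot\Big(\frac\pi2\sum_{k=1}^m\frac{(\alpha_k-\beta_k)^2}{k^2}\Big)^{1/2},
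\]
which is the second term of the theorem.

It remains to bound $\int|\bar F-F|$. We have $\sum_{k\ge1}\frac{\sin ku}k=\frac{\pi-u}2$ on $(0,2\pi)$. Hence, for $\phi\in(0,\pi)$ with $\phi\ne\theta$,
\[
\mathbf 1\{\theta\le\phi\}-\frac\phi\pi-\frac2\pi\sum_{k=1}^m\rho_k\cos k\theta\,\frac{\sin k\phi}{k}=\frac{e(\phi+\theta)+e(\phi-\theta)}{\pi}.
\]
Averaging over $\theta\sim P$ and using that $e$ is odd and periodic, we get
\[
\int_0^1|\bar F-F|\,dp\le\int\frac1{2\pi}\int_{-\pi}^\pi|e(u)|\,|\sin(u+\theta)|\,du\;dP(\theta).
\]
By Fact~\ref{fact:favard}, this is at most $\frac{\pi}{4(m+1)}$.

For the refined bound, use $|\sin(u+\theta)|\le\sin\theta+|\sin u|$. With $\mu=m+1$, it suffices to show that $e(u)\sin u$ has $L_2$ norm $O(\mu^{-3/2})$. The sine coefficients of $e$ are $e_k=g(k/\mu)/\mu$, where $g(0)=0$, $g(x)=\frac1x-\frac\pi2\cot\frac{\pi x}2$ on $(0,1]$, and $g(x)=\frac1x$ for $x\ge1$. The function $g$ is continuous, and $|g'(x)|=O(1/(1+x^2))$ for $x\ne1$. So $\sum_{k\ge0}(e_{k+1}-e_k)^2=O(\mu^{-3})$. Since $2e(u)\sin u=e_1+\sum_{k\ge1}(e_{k+1}-e_{k-1})\cos ku$, Parseval's identity finishes the proof.\qed

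\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use Bernstein's inequality for vectors.

\begin{fact}[{a consequence of \cite[Theorem 3.4]{Pin}}]\label{fact:bern}
Let $\xi_i$ be independent centered Euclidean vectors with $\|\xi_i\|\le B$ and $\sum_i\E\|\xi_i\|^2\le s^2$. With probability at least $1-\delta$, $\|\sum_i\xi_i\|\le s\sqrt{2\ln(2/\delta)}+\frac23B\ln(2/\delta)$.
\end{fact}

Let $\theta_i$ be the angle of $p_i$, and let $\xi_i\in\mathbb R^m$ have coordinates $(q_k(X_i)-\cos k\theta_i)/(nk)$. Theorem~\ref{thm:error} gives $\|P-Q\|_W\le\frac{\pi}{4(m+1)}+\frac12\|\sum_i\xi_i\|$. The $\lambda_k$ decrease in $k$, and $2(\sum_kk^{-2})^{1/2}<3$. So by Lemma~\ref{lem:moments} we may take
\[
s^2=\frac{m}{(t+1)n\lambda_m},\qquad B=\frac3{n\lambda_m}.
\]
Fact~\ref{fact:bern} now gives the finite-sample bound. We also have $\E\|\sum_i\xi_i\|\le s$.

To choose $m$, we introduce notation that is also used in the later appendices:
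\[
N=\frac{n}{4^t}\binom{2t}{t}\in\Big[\frac{n}{2\sqrt t},\frac n{\sqrt t}\Big],\qquad
\psi(k)=\ln\frac1{\lambda_k}=\sum_{i=1}^k\ln\frac{t+i}{t-i+1}.
\]
The condition $n\binom{2t}{t+k}\ge4^t$ says that $\psi(k)\le\ln N$. The summands are positive and increasing, so $\psi(k)/k$ is increasing. From $1-1/x\le\ln x\le x-1$ we get
\begin{equation}\label{eq:psi}
\frac{k^2}{t+k}\le\psi(k)\le\frac{k^2}{t-k+1}.
\end{equation}
In particular, $\psi(\lceil\sqrt t\rceil)$ is bounded by an absolute constant. So for large $N$ we have $\psi(K)\le\ln N$, and hence $K\le\sqrt{2t\ln N}$.

Take $\eta=(\ln N)^{-1/2}$ and $m=\lfloor(1-\eta)K\rfloor$. Then $m+1\ge(1-\eta)K$. Also $\psi(m)\le(1-\eta)\psi(K)$, so $1/\lambda_m\le N^{1-\eta}$. Therefore
\[
K^2s^2\le\frac{K^3N^{1-\eta}}{tn}\le(2\ln N)^{3/2}N^{-\eta},\qquad KB\le3\sqrt{2\ln N}\,N^{-\eta}.
\]
Since $N^{-\eta}=e^{-\sqrt{\ln N}}$, both $s$ and $B$ are $o(1/K)$ as $N\to\infty$.\qed

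\section{Proof of Proposition~\ref{prop:lower}, the lower bound}\label{app:lower}

We give the construction in the generality needed for Theorem~\ref{thm:pop}. Let $t\to\infty$, so that $K\ge\sqrt t\to\infty$, and put $a=\frac\pi{4K}$. Fix $\epsilon\in(0,\frac14)$ and angles $0<\vartheta_1<\cdots<\vartheta_r<\pi$. Fix $\ell\in(0,\epsilon/r]$ so small that the intervals $[\vartheta_s-2\ell,\vartheta_s+2\ell]$ are disjoint and lie in $(0,\pi)$. Below, the constants in $O(\epsilon)$ are absolute, while $o(1)$ terms may depend on these fixed parameters. Put
\[
D=\lceil\epsilon K\rceil,\qquad M=K+D,\qquad h=2\pi/M,\qquad J=\lfloor\epsilon^2\ell K\rfloor .
\]
Cut each interval $I_s=[\vartheta_s-\ell,\vartheta_s+\ell]$ into $J$ \emph{cells} of half-width $\sigma=\ell/J\ge1/(\epsilon^2K)$. Let $x_c$ be the center of cell $c$, and call $[x_c-\frac\sigma2,x_c+\frac\sigma2]$ its \emph{core}.

The Fej\'er kernel $\Lambda(x)=\sum_{|k|<D}(1-\frac{|k|}D)e^{ikx}$ satisfies $0\le\Lambda(x)\le\frac{\pi^2}{Dx^2}$ for $|x|\le\pi$. For a phase $u\in[0,h)$, define a measure on the circle by
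\[
\mu_{c,u}=\frac1M\sum_{l=0}^{M-1}\Lambda(u+lh-x_c)\,\delta_{u+lh}.
\]
Averaging over $M$ equally spaced points integrates trigonometric polynomials of degree less than $M$ exactly. Hence $\mu_{c,u}$ is a probability measure, and
\begin{equation}\label{eq:hidden}
\int\cos k\theta\,d\mu_{c,u}\ \text{ does not depend on $u$ when }k\le K.
\end{equation}
The average of $\mu_{c,u}$ over a uniform phase has density $\Lambda(\cdot-x_c)/2\pi$. Its mass outside the core of $c$ is at most $\frac{2\pi}{D\sigma}\le2\pi\epsilon$.

Give the cells independent uniform phases $U=(U_c)$, and let $w=(w_1,\ldots,w_r)$ be a probability vector. Generate a coin in two steps.
\begin{itemize}
\item Draw a \emph{label} $Z$. It is ``background'' with probability $\epsilon$, and it is the cell $c\subseteq I_s$ with probability $(1-\epsilon)w_s/J$.
\item Draw a point $\Theta\in(-\pi,\pi]$, uniformly for the background and from $\mu_{Z,U_Z}$ otherwise. The angle of the coin is $|\Theta|$.
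\end{itemize}
Let $P_{w,U}$ be the law of the bias given $U$. Given $U$, draw $n$ coins independently, and let $X=(X_1,\ldots,X_n)$ be their counts.

\begin{lemma}\label{lem:cluster}
Suppose that $t\to\infty$ and $n/\sqrt t\to\infty$. Let $P'$ be either $P_{w,U}$ or the histogram of the $n$ biases, and let $I=\bigcup_sI_s$. Uniformly over $w$ and over estimators $Q=Q(X)$,
\[
\E\int_I|G_Q-G_{P'}|\,\frac{\sin\phi}2\,d\phi\ \ge\ a\Big(\sum_sw_s\sin\vartheta_s-O(\epsilon)-o(1)\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: each phase is hidden.} Consider two phase vectors that differ in one cell, and let $\nu,\nu'$ be the corresponding laws of one count. The background ensures that $\nu\ge\epsilon\omega$. The Chebyshev moments of the two bias distributions differ by at most $2/J$, and by~\eqref{eq:hidden} they agree for $k\le K$. So~\eqref{eq:parseval} gives
\[
n\,\chi^2(\nu'\|\nu)\le\frac{8n}{\epsilon J^2}\sum_{K<k\le t}\lambda_k .
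\]
If $K=t$, the sum is empty. Otherwise $\psi(K+1)>\ln N$, so $\lambda_k\le N^{-k/(K+1)}$ for $k>K$, and the sum is at most $\frac1N(1+\frac{K+1}{\ln N})$. Since $n/N\le2\sqrt t\le2K$ and $J\sim\epsilon^2\ell K$, we conclude that $n\chi^2\to0$. Kullback--Leibler divergence is at most $\chi^2$ and is additive over coins. By Pinsker's inequality, the two laws of $X$ are therefore within some $\tau=o(1)$ in total variation, uniformly in $w$, the cell and the phases.

Let $\Delta_c(X)$ be the total variation distance between the law of $U_c$ given $X$ and the uniform law. Then $\E\Delta_c$ is the distance between the joint law of $(U_c,X)$ and the product of its marginals, which is at most $\tau$ by convexity. Call $c$ \emph{good} if $\Delta_c(X)\le\epsilon$, and \emph{bad} otherwise. Each cell is bad with probability at most $\tau/\epsilon$.

\emph{Step 2: a test function.} Let $\chi_c$ equal $1$ on the core of $c$, vanish outside $c$, and be linear in between. For $c\subseteq I_s$, let $\gamma_c=\frac12\min_{I_s}\sin\ge\frac12(\sin\vartheta_s-\epsilon)$. Define
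\[
f(\phi)=\sum_{c\text{ good}}\gamma_c\,\chi_c(\phi)\Big(\frac h4-\operatorname{dist}(\phi,\,U_c+h\mathbb Z)\Big).
\]
This function is Lipschitz and supported on $I$, and $|f|\le h/8\le a$. Since $\frac{h}{2\sigma}\le\pi\epsilon^2\le\epsilon$, it satisfies $|f'(\phi)|\le(1+\epsilon)\frac{\sin\phi}2$ almost everywhere. Integration by parts gives
\begin{equation}\label{eq:dual}
\int f\,dP'-\int f\,dQ\le(1+\epsilon)\int_I|G_Q-G_{P'}|\,\frac{\sin\phi}2\,d\phi .
\end{equation}
For fixed $\phi$, the parenthesis in the definition of $f$ has mean zero under a uniform phase. The set of good cells is a function of $X$, and at most one cell contributes at $\phi$. So $|\E[f(\phi)\mid X]|\le2\epsilon a$ for every $\phi$. As $Q$ is also a function of $X$, we obtain $\E\int f\,dQ\le2\epsilon a$.

\emph{Step 3: the target puts its mass on the peaks of $f$.} We have $\E\int f\,dP'=\E f(|\Theta|)$ for the following $(Z,\Theta)$. If $P'=P_{w,U}$, it describes a fresh coin drawn given $U$. If $P'$ is the histogram, it describes a uniformly chosen one of the $n$ coins. The law of $(U,Z,\Theta)$ is the same in the two cases.

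We first bound the probability that $Z$ is a bad cell. For a fresh coin, $Z$ is independent of $X$, so this probability is at most $\tau/\epsilon$. In the second case, let $n_c$ be the number of coins with label $c$. The probability is then
\[
\E\sum_{c\text{ bad}}\frac{n_c}n\le\frac\tau\epsilon+\sum_c\E\Big|\frac{n_c}n-\Pr(Z=c)\Big|\le\frac\tau\epsilon+\sqrt{\frac{rJ}n}.
\]
This is $o(1)$, because $J/n\le K/n\le\sqrt{2\ln N}/N$.

Hence, except with probability $\epsilon+2\pi\epsilon+o(1)$, the label $Z$ is a good cell and $\Theta$ lies in its core. On this event $f(|\Theta|)=\gamma_Zh/4$, since $\Theta\in U_Z+h\mathbb Z$. Off it, $f\ge-a$. As $h/8=a/(1+\epsilon+o(1))$, we obtain
\[
\E\int f\,dP'\ge a\Big(\sum_sw_s\sin\vartheta_s-O(\epsilon)-o(1)\Big).
\]
Combining this with Step 2 and~\eqref{eq:dual} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Apply Lemma~\ref{lem:cluster} to the histogram, with $r=1$ and $\vartheta_1=\pi/2$. The worst-case risk is at least the average risk over our random $p_1,\ldots,p_n$. By~\eqref{eq:W}, $R(n,t)\ge a(1-O(\epsilon)-o(1))$. Now let $\epsilon\to0$. Randomized estimators are covered by conditioning on their randomness.
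\end{proof}

\section{Proof of Corollary~\ref{cor:rates}, the explicit rates}\label{app:rates}

Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} give $R\sim\frac\pi{4K}$. By Stirling's formula, for $0<\kappa<1$,
\[
\psi(\lfloor\kappa t\rfloor)/t\to(1+\kappa)\ln(1+\kappa)+(1-\kappa)\ln(1-\kappa).
\]
The limit increases strictly from $0$ to $\ln4$, and $\ln N=\ln n-o(t)$. This gives the first two cases. In the third case $K\le\sqrt{2t\ln N}=o(t)$, and~\eqref{eq:psi} gives $K\sim\sqrt{t\ln N}\sim\sqrt{t\ln(n/\sqrt t)}$.

Now consider all $n,t\ge1$. By~\eqref{eq:psi}, $\psi(k)\ge k^2/(2t)$ always, and $\psi(k)\le2k^2/t$ for $k\le t/2$. Hence $K\asymp\min\{t,\sqrt{t\ln(e+N)}\}$, and it remains to show that $R\asymp1/K$. Fix sufficiently large absolute constants $N_0$ and $t_0$.

\emph{The case $N\ge N_0$.} Theorem~\ref{thm:main} gives the upper bound. Proposition~\ref{prop:lower} gives the lower bound when $t\ge t_0$.

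\emph{The case $N<N_0$.} Here $K\asymp\sqrt t$ and $n=O(\sqrt t)$. The histogram of the $X_i/t$ has expected error at most $\frac1{2\sqrt t}$. For the lower bound we use Assouad's method. Let $\Delta=\frac14\min(\frac1n,\frac1{\sqrt t})$ and $y_i=\frac14+\frac{i-1}{2n}$, and let $p_i=y_i+\zeta_i\Delta$ with independent fair bits $\zeta_i$. On $[y_i,y_i+\Delta)$ the CDF of $P$ equals $(i-\zeta_i)/n$. The two possible laws of $X_i$ have Kullback--Leibler divergence at most $\frac{16}3t\Delta^2\le\frac13$, and so total variation distance at most $\frac12$. At each point of these $n$ disjoint intervals, any estimate of the CDF therefore has expected error at least $\frac1{4n}$. Thus $R\ge\Delta/4=\Omega(1/\sqrt t)$.

\emph{The lower bound for $t<t_0$.} Tosses can be discarded, so $R(n,t)\ge R(n,t_0)$. By the cases above, this is $\Omega(1/t_0)$, a positive constant.\qed

\section{Proof of Theorem~\ref{thm:pop}, population setting}\label{app:pop}

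By Lemma~\ref{lem:ellipse}, the first claim amounts to $R_{pop}=\max_\nu\Phi_{a,b}(\nu)+o(a+b)$. Passing to subsequences, we may assume that $(a,b)/(a+b)$ converges to some $(a_*,b_*)$, and that $N$ either tends to infinity or is bounded. If $N$ is bounded, then $a\le1/\sqrt t=O(1/n)=o(b)$.

\paragraph{Upper bound.}
We use the mean central limit theorem.

\begin{fact}[\cite{Gol}]
Let $Y_i$ be i.i.d.\ and centered, with variance $s^2>0$. The Wasserstein distance between the law of $\sum_{i\le n}Y_i/(s\sqrt n)$ and $\mathcal N(0,1)$ is at most $\E|Y_1|^3/(s^3\sqrt n)$.
\end{fact}

Centered indicators satisfy $\E|Y_1|^3\le s^2$. Writing $G=G_{P_{pop}}$, we get $\E|G_P-G|\le2b\sqrt{G(1-G)}+\frac1n$ at every angle. So by~\eqref{eq:W},
\[
\E\|P-P_{pop}\|_W\le b\int_0^\pi\sqrt{G(1-G)}\,\sin\phi\,d\phi+\frac1n .
\]
If $N\to\infty$, use Algorithm 1 with the $m$ of Appendix~\ref{app:main}. Since $m\to\infty$, Theorem~\ref{thm:error} gives $\E\|Q-P\|_W\le a\int\sin\theta\,dP_{pop}+o(a)$. If $N$ is bounded, use the histogram of the $X_i/t$, for which $\E\|Q-P\|_W\le\frac1{2\sqrt t}=o(b)$. In both cases the risk is at most $\Phi_{a,b}(P_{pop})+o(a+b)$, uniformly in $P_{pop}$.

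\paragraph{Lower bound.}
Fix angles $\vartheta_s$ and a probability vector $w^*$ with positive entries. Use the construction of Appendix~\ref{app:lower} with $P_{pop}=P_{w,U}$, where now $w\sim\mathrm{Dirichlet}(Aw^*)$ is independent of $U$ and $A>0$ is fixed. Let $\nu_w$ put mass $w_s$ at angle $\vartheta_s$. We bound separately the parts of~\eqref{eq:W} that come from $I$ and from the gaps between the intervals $I_s$.

The expected contribution of $I$ is at least
\begin{equation}\label{eq:part1}
a\,\E\int\sin\theta\,d\nu_w-(O(\epsilon)+o(1))(a+b).
\end{equation}
If $N\to\infty$, this is Lemma~\ref{lem:cluster} applied conditionally on $w$. If $N$ is bounded, it is trivial because $a=o(b)$.

For the gaps, let $V_s=w_1+\cdots+w_s$ for $s<r$, and let $n_s$ be the number of coins whose label is a cell of $I_s$. Suppose that $U$ and all the labels are revealed along with $X$. The posterior of $w$ is then Dirichlet with parameters $Aw_s^*+n_s$, so the posterior of $V_s$ is a beta distribution. The joint law of $w$ and the $n_s$'s does not involve $t$. By the law of large numbers and the normal limit of the beta distribution, this posterior, centered and scaled by $\sqrt n$, converges almost surely to $\mathcal N(0,V_s(1-V_s)/(1-\epsilon))$. Fatou's lemma then shows that, uniformly over estimators $\hat V$ based on the revealed data,
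\begin{equation}\label{eq:beta}
\E|\hat V-V_s|\ge2b\,\big(\E\sqrt{V_s(1-V_s)}-o(1)\big).
\end{equation}

Let $\phi\in[\vartheta_s+2\ell,\vartheta_{s+1}-2\ell]$. Every $\mu_{c,u}$ has mass at most $\pi^2/(D\ell^2)=o(1)$ at distance $\ell$ or more from $x_c$. Hence
\[
G_{P_{w,U}}(\phi)=\frac{\epsilon\phi}\pi+(1-\epsilon)\Big(V_s+\sum_{j=1}^rw_jd_j\Big),
\]
where the $d_j$ are determined by $U$ and $\phi$ and are uniformly $o(1)$. Given an estimator $Q$, define $\hat V$ by
\[
(1-\epsilon)\hat V=G_Q(\phi)-\frac{\epsilon\phi}\pi-\sum_jd_j\frac{n_j}n .
\]
Then $(1-\epsilon)|\hat V-V_s|\le|G_Q(\phi)-G_{P_{w,U}}(\phi)|+\sum_j|d_j|\,|\frac{n_j}n-(1-\epsilon)w_j|$, and the last sum has expectation $o(n^{-1/2})$. By~\eqref{eq:beta}, uniformly in $\phi$,
\[
\E|G_Q(\phi)-G_{P_{w,U}}(\phi)|\ge2b\,\big(\E\sqrt{V_s(1-V_s)}-\epsilon-o(1)\big).
\]
On this gap $G_{\nu_w}=V_s$. The gaps cover $[\vartheta_1,\vartheta_r]$ up to length $4r\ell\le4\epsilon$, and $G_{\nu_w}(1-G_{\nu_w})$ vanishes outside $[\vartheta_1,\vartheta_r]$. Integrating against $\frac12\sin\phi$ over the gaps and adding~\eqref{eq:part1}, we obtain
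\[
\liminf\frac{R_{pop}}{a+b}\ge\E\,\Phi_{a_*,b_*}(\nu_w)-O(\epsilon).
\]
The functional $\Phi_{a_*,b_*}$ is bounded and weakly continuous. Letting $\epsilon\to0$ and then $A\to\infty$ turns the right side into $\Phi_{a_*,b_*}(\nu_{w^*})$. Finitely supported laws on $(0,\pi)$ are weakly dense among laws on $[0,\pi]$. So the lower limit is at least $\max_\nu\Phi_{a_*,b_*}(\nu)$, which is the limit of $\max_\nu\Phi_{a,b}(\nu)/(a+b)$. This proves the first claim.

\paragraph{The order for all $n$ and $t$.}
The triangle inequality gives $R_{pop}\le R+\frac1{2\sqrt n}=O(\frac1K+\frac1{\sqrt n})$. For distributions supported on $\{0,1\}$ the problem is that of estimating a Bernoulli mean, so $R_{pop}=\Omega(1/\sqrt n)$. When $N<N_0$, this already implies $R_{pop}=\Omega(1/K)$. When $N\ge N_0$ and $t\ge t_0$, the same bound follows from the first claim. For $t<t_0$ it follows by discarding tosses, as in Appendix~\ref{app:rates}. Thus $R_{pop}\asymp\frac1K+\frac1{\sqrt n}$.

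If $t\le n$, then $\ln(e+n/\sqrt t)\asymp\ln(2n)$. If $t>n$, the term $1/\sqrt n$ dominates. In both cases we obtain the stated form.\qed

\end{document}
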